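\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Kiid}{\widehat K_M^{\mathrm{iid}}}
\newcommand{\Kort}{\widehat K_M^{\mathrm{ort}}}

\title{One Sign Change: A Short Proof for Optimal Positive Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of Likhosherstov et al.\ on \textit{optimal positive random features} (OPRFs): these features are positive and bounded, they estimate the Gaussian and softmax kernels without bias, and orthogonal projections lower their variance in every dimension. The last assertion is the difficult one. Its existing proof expands a covariance in a double power series and compares spherical moments of all orders. We instead apply one elementary sign-change inequality twice and evaluate two moments. This gives the same constant $2/(d+2)$ under a weaker hypothesis, with no analyticity required. The same inequality yields the tail bound for orthogonal OPRFs. We also correct two auxiliary concentration bounds for independent samples.
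\end{abstract}

\section{Introduction \& related work}

Random features (RFs) write a kernel as an expectation, so that sampling gives a low-rank approximation of the kernel matrix \cite{rfs}. For the attention matrix of a Transformer one wants the features to be positive, and Choromanski et al.\ \cite{performer} constructed such features. Likhosherstov et al.\ \cite{crt} made them bounded as well, by minimizing the variance within a family of \textit{generalized exponential RFs} (GERFs). They called the minimizers OPRFs and showed that orthogonal projections \cite{orf} improve them further. The resulting mechanism is FAVOR++; a version with matrix parameters appears in \cite{sharp}.

We take the main theorem of \cite{crt} to be this description of FAVOR++. It consists of Theorems 3.1--3.3 and 4.1 of that paper, the last of which is given in quantitative and general form as Theorem 9.1. (All numbers refer to the arXiv version of May 2022.) The first three statements come down to a Gaussian integral. Most of the work lies in the \textit{orthogonality gap}, the amount of variance that orthogonal sampling saves.

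We know of three approaches to this gap. The proof in \cite{crt} conditions on the lengths of the samples and then invokes the analysis of \cite[Theorem 5]{performer}, which bounds a double Taylor series term by term through mixed moments on the sphere. Reid et al.\ \cite{simrf} find the gap exactly, as a series of Gamma-function ratios, by a computation specific to the exponential features of \cite{performer}. Lin et al.\ \cite{lin} avoid series by using negative dependence, but this gives only the sign of the gap. This suggests a question:

\textit{Can monotonicity alone give the full quantitative gap?}

We show that it can. After averaging over signs and lengths, the covariance of two orthogonal samples is $\E[h(T_1)h(T_2)]-F^2$. Here $T_1,T_2$ are squared coordinates of a random unit vector, $h(t)/t$ is nondecreasing, and $F=\E h(T_1)$. The function $h$ crosses the linear function with the same mean only once. As a result, each copy of $h$ can be replaced by that linear function:
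\[
\E[h(T_1)h(T_2)]\le dF\,\E[T_1h(T_2)]\le (dF)^2\,\E[T_1T_2]=\frac{d}{d+2}F^2 .
\]
This line takes the place of the whole series computation (Theorem \ref{thm:gap}). Comparing with a constant instead of a linear function gives the orthogonal tail bound (Theorem \ref{thm:tails}), for which \cite{crt} appeals to the series analysis again, at higher orders.

The replacement step (Lemma \ref{lem}) is Chebyshev's classical integral inequality with a weight \cite{hlp}. With constant weight it is the known negative dependence of coordinates on the sphere \cite{nr,lin}; see \cite{bp} for $\ell_p$ balls. Our contribution is the observation that the weight $t$ produces exactly the gap of \cite{performer,crt}.

\section{Prerequisites}

\subsection{Generalized exponential random features}

Let $K=K(\x,\y)=\exp(-\|\x-\y\|^2/2)$ for $\x,\y\in\mathbb R^d$. The softmax kernel is $e^{\x^\top\y}=e^{\|\x\|^2/2}Ke^{\|\y\|^2/2}$, so all results transfer to it by rescaling. Choose $s\in\{-1,+1\}$ and $A\in\mathbb C$ with $\re(1-4A)>0$. Using principal roots, put
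\[
B=\sqrt{s(1-4A)},\qquad C=-(s+1)/2,\qquad D=(\sqrt[4]{1-4A})^d .
\]
For $\omega\sim\mathcal N(\mathbf 0,\mathbf I_d)$ define
\[
f(\omega,\x)=D\exp\big(A\|\omega\|^2+B\omega^\top\x+C\|\x\|^2\big),\qquad
Z=f(\omega,\x)f(\omega,s\y),\qquad \z=\x+s\y .
\]
The two factors of $Z$ are the GERFs of \cite{crt}. We will use the standard Gaussian integral: for $p,q\in\mathbb C$ with $\re(1-2p)>0$,
\begin{equation}\label{eq:gauss}
\E\exp\big(p\|\omega\|^2+q\,\omega^\top\z\big)=(\sqrt{1-2p})^{-d}\exp\Big(\frac{q^2\|\z\|^2}{2(1-2p)}\Big).
\end{equation}

\subsection{Orthogonal ensembles}

An isotropic random vector has the form $\omega=R\mathbf u$, where $\mathbf u$ is uniform on the unit sphere and $R\ge0$ is independent of $\mathbf u$. An \textit{orthogonal block} consists of at most $d$ vectors $\omega_m=R_m\mathbf u_m$. The $\mathbf u_m$ are distinct rows of a Haar orthogonal matrix, and the $R_m$ are copies of $R$, independent of each other and of the matrix. An orthogonal ensemble of size $M$ is a single block if $M\le d$, and a union of independent blocks otherwise.

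We write $\Kiid$ and $\Kort$ for the average of the integrand over $M$ independent samples and over an orthogonal ensemble. Let $\pi_M$ be the number of ordered pairs of distinct samples that share a block, divided by $M^2$. Thus $\pi_M=1-1/M$ for $M\le d$.

\section{Optimal positive random features}

We now state the main theorem and the general inequality behind its last part. The Appendix contains the proofs, none of which relies on a result of \cite{crt} or \cite{performer}.

\subsection{The main theorem}

\begin{theorem}[{\cite[Theorems 3.1--3.3 and 4.1]{crt}}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Unbiasedness.)} $\E\re Z=K$.
\item[(b)] \textup{(Variance.)} If $\re(1-8A)>0$, then
\[
\Var\re Z=\tfrac12e^{-(s+1)(\|\x\|^2+\|\y\|^2)}\Big(\re\big(\alpha_1e^{\alpha_2\|\z\|^2}\big)+\alpha_3e^{\alpha_4\|\z\|^2}\Big)-K^2,
\]
where
\begin{align*}
\alpha_1&=\Big(\sqrt{1+\tfrac{16A^2}{1-8A}}\Big)^d,&\alpha_2&=s+\tfrac{s}{1-8A},\\
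\alpha_3&=\Big(1+\tfrac{16|A|^2}{1-8\re A}\Big)^{d/2},&\alpha_4&=\tfrac s2+\tfrac{s+2|1-4A|}{2(1-8\re A)}.
\end{align*}
\item[(c)] \textup{(OPRFs.)} Let $s=1$ and $\z\ne\mathbf 0$. Among real $A<1/8$, the unique minimizer of the variance is $A=(1-1/\rho^*)/8$, where
\[
\rho^*=\frac{\sqrt{(2\|\z\|^2+d)^2+8d\|\z\|^2}-2\|\z\|^2-d}{4\|\z\|^2}.
\]
This $A$ is negative. For every $A<0$ the features are positive and bounded in $\omega$.
\item[(d)] \textup{(Orthogonal OPRFs.)} For $s=1$, every real $A<1/8$ and all $d,M\ge1$,
\[
\Var\Kort\le\Var\Kiid-\pi_M\,\frac{2}{d+2}\,K^2\big(1-e^{-\|\z\|^2/2}\big)^2 .
\]
\end{enumerate}
\end{theorem}

\textbf{Note:} Theorem 4.1 of \cite{crt} has an unspecified nonnegative factor after $2/(d+2)$. The explicit factor in (d) does not depend on $A$. After rescaling, it is the one obtained for $A=0$ in \cite[Theorem 2]{performer}.

\subsection{The orthogonality gap for general integrands}

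For measurable $g:\mathbb R\times[0,\infty)\to\mathbb R$ put $\tilde g(v,\ell)=\frac12\big(g(v,\ell)+g(-v,\ell)\big)-g(0,\ell)$.

\begin{theorem}[Orthogonality gap]\label{thm:gap}
Let $\omega$ be isotropic, let $\z\in\mathbb R^d$, and let $X=g(\omega^\top\z,\|\omega\|)$ have finite variance. Suppose that for every $\ell$,
\begin{equation}\label{eq:hyp}
g(0,\ell)\ge0,\quad\text{and}\quad \tilde g(v,\ell)/v^2\ \text{ is nonnegative and nondecreasing in }v>0 .
\end{equation}
Put $F=\E\,\tilde g(\omega^\top\z,\|\omega\|)=\E X-\E\,g(0,\|\omega\|)$. Then the two estimators of $\E X$ satisfy
\[
\Var\Kort\le\Var\Kiid-\pi_M\,\frac{2}{d+2}\,F^2 .
\]
Equality holds if $\tilde g(v,\ell)/v^2$ does not depend on $v$.
\end{theorem}

Theorem 9.1 of \cite{crt} assumes that $g(v,\ell)=\sum_ka_k(\ell)v^k$ with all $a_k(\ell)\ge0$. This implies \eqref{eq:hyp}, since then $\tilde g/v^2=a_2+a_4v^2+\cdots$. Condition \eqref{eq:hyp} also admits non-analytic integrands such as $\max(v,0)^p$ with real $p\ge2$.

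\textbf{Note:} The formula for $F$ printed in \cite[Theorem 9.1]{crt} has $\mathbf u^\top\z$ where we have $\omega^\top\z=R\,\mathbf u^\top\z$. The factor $R$ must be restored. Indeed, for $g=v^2\mathbf 1\{\ell\le1/2\}$ our bound is an equality, while the printed $F$ is at least four times ours.

\section{Additional theoretical results}\label{sec:add}

In this section $s=1$ and $A=-a<0$. Let $\mathcal L(b)=\sup_{\lambda>0}(\lambda b-\log\E e^{\lambda Z})$ for $b>K$.

\begin{theorem}[Tails]\label{thm:tails}
For all $M\ge1$ and $\epsilon>0$ we have $\mathcal L(K+\epsilon)>0$ and
\[
\mathbb P[\Kort-K\ge\epsilon]\le e^{-M\mathcal L(K+\epsilon)},\qquad
\mathbb P[|\Kiid-K|\ge\epsilon]\le2\exp\Big(-\frac{2M\epsilon^2}{K^2B^{2d}}\,e^{-\|\z\|^2/(4a)}\Big).
\]
\end{theorem}

\begin{theorem}[Uniform convergence]\label{thm:uniform}
Let $r,\delta>0$ and $0<\eta<1$. Put $U=B^de^{r^2/(2a)}$ and $\Lambda=U(B\sqrt a+r)/(2a)$. If
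\[
M\ge\frac{2U^2}{\delta^2}\Big(d\log\Big(1+\frac{8r\Lambda}{\delta}\Big)+\log\frac2\eta\Big),
\]
then with probability at least $1-\eta$ we have $|\Kiid/K-1|\le\delta$ simultaneously for all $\|\x\|,\|\y\|\le r$. In particular, $\delta=\epsilon e^{-r^2}$ gives absolute error at most $\epsilon$ for the softmax kernel.
\end{theorem}

\textbf{Note:} The orthogonal tail bound is exactly that of \cite[Theorem 4.2]{crt}. The two i.i.d.\ bounds differ from those of \cite[Theorems 4.2 and 4.3]{crt}. The proofs there omit the factor $D^2=B^d$ when bounding $Z$, and Appendix \ref{app:counter} shows that the resulting statements fail.

\section{Limitations of this work}

Parts (a)--(c) of Theorem \ref{thm:main} already had elementary proofs. We use the same Gaussian integral as \cite{crt}, and only shorten the calculation and make the minimization convex. The new argument is the one for part (d) and Theorem \ref{thm:gap}. Its constant is optimal for the class \eqref{eq:hyp}, but it does not give the exact gap of a particular integrand, as \cite{simrf} does. Like \cite{crt}, we bound only the upper tail of the orthogonal estimator.

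\section{Conclusion}

The guarantees behind FAVOR++ follow from a Gaussian integral and one fact about the sphere: when one coordinate grows, the others shrink. Comparison with a linear function turns this fact into the variance gap, and comparison with a constant turns it into the tail bound.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) We have $Z=cD^2\exp(2A\|\omega\|^2+B\omega^\top\z)$ with $c=e^{C(\|\x\|^2+\|\y\|^2)}$. By \eqref{eq:gauss}, $\E Z=c\,e^{s\|\z\|^2/2}=K$.

(b) Use $(\re Z)^2=\frac12\big(\re(Z^2)+|Z|^2\big)$. Taking $(p,q)=(4A,2B)$ and $(4\re A,2\re B)$ in \eqref{eq:gauss} gives
\[
\E Z^2=c^2\Big(\frac{1-4A}{\sqrt{1-8A}}\Big)^de^{\frac{2B^2}{1-8A}\|\z\|^2},\qquad
\E|Z|^2=c^2\Big(\frac{|1-4A|}{\sqrt{1-8\re A}}\Big)^de^{\frac{2(\re B)^2}{1-8\re A}\|\z\|^2}.
\]
Since $B^2=s(1-4A)$ and $2(\re B)^2=\re(B^2)+|B|^2$, these equal $c^2\alpha_1e^{\alpha_2\|\z\|^2}$ and $c^2\alpha_3e^{\alpha_4\|\z\|^2}$. The root in $\alpha_1$ is the principal one: with $\zeta=\sqrt{1-8A}$, the number $(1-4A)/\zeta=(\zeta+\zeta^{-1})/2$ has positive real part.

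(c) Put $1-8A=e^{2\tau}$ with $\tau\in\mathbb R$. The formula for $\E Z^2$ becomes
\[
\log(\E Z^2/K^2)=d\log\cosh\tau+\|\z\|^2e^{-2\tau}.
\]
The right side is strictly convex, has negative derivative at $0$, and tends to infinity as $\tau\to\infty$. So it has a unique minimizer, at which $\tau>0$, that is, $A<0$. With $\rho=e^{-2\tau}$, the derivative vanishes when
\begin{equation}\label{eq:opt}
d(1-\rho)=2\|\z\|^2\rho(1+\rho),
\end{equation}
and $\rho^*$ is the positive root of this equation. For $A<0$, $f(\cdot,\x)$ is a positive multiple of a Gaussian density, so it is positive and bounded.

(d) Apply Theorem \ref{thm:gap} to $g(v,\ell)=cD^2e^{2A\ell^2+Bv}$. Condition \eqref{eq:hyp} holds because $(\cosh Bv-1)/v^2$ is positive and increasing for $v>0$. By \eqref{eq:gauss}, $\E\,g(0,\|\omega\|)=c=Ke^{-\|\z\|^2/2}$. Hence $F=K(1-e^{-\|\z\|^2/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}

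For $d=1$ all blocks are singletons and there is nothing to prove, so let $d\ge2$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$ and put $T_m=\theta_m^2$. The $T_m$ are exchangeable, each has a positive density on $(0,1)$, and
\begin{equation}\label{eq:mom}
\E T_1=\frac1d,\qquad \E[T_1T_2]=\frac1{d(d+2)}.
\end{equation}
To see the second identity, write a standard Gaussian vector as $G=\|G\|\theta$ with independent factors. Then $1=\E[G_1^2G_2^2]=\E\|G\|^4\,\E[T_1T_2]=d(d+2)\,\E[T_1T_2]$.

\begin{lemma}[Replacement]\label{lem}
Let $h$ and $w>0$ be real functions on $(0,1)$ with $h/w$ nondecreasing. Let $\Phi=\Phi(T_2,\dots,T_d)\ge0$ be nondecreasing in each argument. If $h(T_1)$, $w(T_1)$ and $\Phi$ are square integrable, then
\[
\E[h(T_1)\Phi]\le\kappa\,\E[w(T_1)\Phi],\qquad\text{where }\ \kappa=\frac{\E h(T_1)}{\E w(T_1)} .
\]
\end{lemma}

\begin{proof}
Given $T_1=t$, the vector $(\theta_2,\dots,\theta_d)$ is uniform on the sphere of radius $\sqrt{1-t}$. Hence $\psi(t)=\E[\Phi\mid T_1=t]$ is nonincreasing. Being integrable, it is finite on $(0,1)$.

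The function $\Delta=h-\kappa w$ satisfies $\E\Delta(T_1)=0$, and $\Delta/w$ is nondecreasing. So there is $t_0\in(0,1)$ with $\Delta\le0$ to the left of $t_0$ and $\Delta\ge0$ to the right. Therefore
\[
\E[\Delta(T_1)\Phi]=\E\big[\Delta(T_1)\big(\psi(T_1)-\psi(t_0)\big)\big]\le0,
\]
because the two factors in the last expectation have opposite signs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Write $\z=\|\z\|\mathbf e$ with $\|\mathbf e\|=1$, and consider one block. The vector $\theta=(\mathbf u_m^\top\mathbf e)_{m=1}^d$ is uniform on the sphere. The values of the integrand in the block are
\[
X_m=g\big(\sigma_mR_m\|\z\|\sqrt{T_m},\,R_m\big),\qquad\sigma_m=\operatorname{sign}\theta_m .
\]
The $\sigma_m$ are independent fair signs, independent of $T=(T_1,\dots,T_d)$ and of the lengths. Given $T$, the $X_m$ are therefore independent, and
\[
\E[X_m\mid T]=\E\,g(0,R)+h(T_m),\qquad\text{where }\ h(t)=\E\,\tilde g\big(R\|\z\|\sqrt t,\,R\big).
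\]
By \eqref{eq:hyp}, both summands are nonnegative and $h(t)/t$ is nondecreasing. Since $\E X^2<\infty$, it follows that $h(T_1)$ is square integrable and that $h$ is finite on $(0,1)$. Also $\E h(T_1)=F$.

Apply Lemma \ref{lem} with $w(t)=t$, so that $\kappa=dF$. Use it first with $\Phi=h(T_2)$, and then, exchanging the two coordinates, with $\Phi=T_1$. By \eqref{eq:mom},
\[
\E[h(T_1)h(T_2)]\le dF\,\E[T_1h(T_2)]\le(dF)^2\,\E[T_1T_2]=\frac d{d+2}F^2,
\]
with equality throughout if $h(t)/t$ is constant. Thus
\[
\operatorname{Cov}(X_1,X_2)=\E[h(T_1)h(T_2)]-F^2\le-\frac2{d+2}F^2 .
\]
Finally, different blocks are independent, so $\Var\Kort=\Var\Kiid+\pi_M\operatorname{Cov}(X_1,X_2)$.
\end{proof}

This completes the proof of the main theorem. The remaining subsections concern only Section \ref{sec:add}.

\subsection{Proof of Theorem \ref{thm:tails}}

\begin{proof}
Put $W=Z/K$ and $\xi=\omega-B\z/(4a)$. Completing the square gives
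\begin{equation}\label{eq:W}
W=B^d\exp\Big(\frac{\|\omega\|^2-\|B\omega-\z\|^2}{2}\Big)=B^d\exp\Big(\frac{\|\z\|^2}{8a}-2a\|\xi\|^2\Big).
\end{equation}
(So $W$ is a ratio of Gaussian densities, as in the importance-sampling view of positive features \cite{lara,dark}.) Hoeffding's inequality \cite{hoeffding} states that an average of $M$ independent variables in $[0,b]$ deviates from its mean by at least $\epsilon$ with probability at most $2e^{-2M\epsilon^2/b^2}$. Taking $b=KB^de^{\|\z\|^2/(8a)}$ proves the i.i.d.\ bound.

For the orthogonal bound, fix $\lambda>0$ and use the notation of Appendix \ref{app:gap}, with $g$ as in the proof of Theorem \ref{thm:main}(d). The function $v\mapsto e^{\lambda g(v,\ell)}$ is convex, so its even part is nondecreasing in $|v|$. Hence $H(t)=\E[e^{\lambda X_1}\mid T_1=t]$ is nondecreasing. It is also positive and bounded. For a block of size $n\ge2$, conditional independence and repeated use of Lemma \ref{lem} with $w=1$ give
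\[
\E e^{\lambda(X_1+\dots+X_n)}=\E\prod_{m=1}^nH(T_m)\le\big(\E H(T_1)\big)^n=(\E e^{\lambda Z})^n .
\]
For $n=1$ the two ends are equal. Multiplying over blocks and applying Markov's inequality, we get
\[
\mathbb P[\Kort\ge K+\epsilon]\le\exp\Big(-M\big(\lambda(K+\epsilon)-\log\E e^{\lambda Z}\big)\Big).
\]
Now optimize over $\lambda$. The inner bracket vanishes at $\lambda=0$ and has derivative $\epsilon$ there, so $\mathcal L(K+\epsilon)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

\begin{proof}
We use a net, as in \cite{rfs,crt}. By \eqref{eq:W}, $W$ depends on $\x,\y$ only through $\z$, and $0<W\le U$ on the ball $\|\z\|\le2r$. We have $B\omega-\z=B\xi+\z/(4a)$ and $\|\xi\|e^{-2a\|\xi\|^2}\le1/(2\sqrt a)$. So on this ball, for every $\omega$,
\[
\|\nabla_{\z}W\|=W\,\|B\omega-\z\|\le U\Big(\frac B{2\sqrt a}+\frac r{2a}\Big)=\Lambda .
\]
By the usual volume bound, the ball contains a $\delta/(2\Lambda)$-net of at most $(1+8r\Lambda/\delta)^d$ points. At each net point, Hoeffding's inequality gives $|\Kiid/K-1|\le\delta/2$ except with probability at most $2e^{-M\delta^2/(2U^2)}$. A union bound and the Lipschitz estimate finish the proof.
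\end{proof}

\subsection{Why the i.i.d.\ bounds need correcting}\label{app:counter}

Fix $d$ and $\epsilon=1/2$. Take $\x=\y$ with $\|\x\|=r\to\infty$, so that $K=1$, and let $A=-a$ be the optimal parameter. Equation \eqref{eq:opt} reads $4r^2=2da(1+8a)/(1+4a)$. Hence $r^2<da$ and $B>2r/\sqrt d$. By \eqref{eq:gauss},
\[
\E\sqrt W=\Big(\frac{2B}{1+B^2}\Big)^{d/2}\exp\Big(-\frac{\|\z\|^2}{4(1+B^2)}\Big)\le(2/B)^{d/2}.
\]
A union bound and Markov's inequality now give
\begin{equation}\label{eq:counter}
\mathbb P[\Kiid\ge1/2]\le M\,\mathbb P[W\ge1/2]\le\sqrt2\,M(\sqrt d/r)^{d/2}.
\end{equation}

Theorem 4.2 of \cite{crt} would bound $\mathbb P[|\Kiid-1|\ge1/2]$ by $2\exp(-Me^{-r^2/a}/8)\le2\exp(-Me^{-d}/8)$. For a fixed $M\ge8e^d$ this is at most $2/e$. By \eqref{eq:counter}, however, the probability tends to $1$.

Theorem 4.3 of \cite{crt}, applied with all rescaled queries and keys equal to $\x$, has $\Gamma=e^{3r^2/a}\le e^{3d}$. It would therefore guarantee softmax error at most $1/2$, with any fixed probability, from $M=O(\log r)$ samples. For such $M$, \eqref{eq:counter} shows that the error exceeds $e^{r^2}/2$ with probability tending to $1$.

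\end{document}
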